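\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\di}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kl}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the optimal deviation bounds for estimation\\ of discrete distributions in relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the high-probability estimation of a distribution on a finite alphabet in relative entropy.
Mourtada determined the optimal rates for this problem, both for the Laplace estimator and for estimators tuned to the confidence level.
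His upper bounds rely on Poisson sampling, on Lata{\l}a's moment inequality and on concentration of the reverse relative entropy.
We give a short proof that needs none of these tools.
It consists of an inequality between real numbers, a joint tail bound for the square roots of the counts, and a truncated Chernoff bound.
Both rates follow from a single statement, and the numerical constant drops from $110000$ to $38$.
The same lemmata also yield Mourtada's bounds for the missing mass and for sparsity-adaptive estimators.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P=(p_1,\dots,p_d)$ on $[d]=\{1,\dots,d\}$, and let $N_j$ count the draws equal to $j$.
The error of an estimator $\wh P=(\wh p_1,\dots,\wh p_d)$ is measured by the relative entropy
\[
\kl(P,\wh P)=\sum_{j=1}^d p_j\log\frac{p_j}{\wh p_j}\,.
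\]

\paragraph{Additive smoothing.}
The empirical distribution has infinite error as soon as the sample misses a class of positive probability.
The usual remedy is the \emph{add-$\lambda$ estimator} $\wh P^{\lambda}$, given for $\lambda>0$ by
\[
\wh p_j=\frac{N_j+\lambda}{n+\lambda d}\,,\qquad j=1,\dots,d\,.
\]
The Laplace estimator is the case $\lambda=1$.

\paragraph{Main question.}
For a failure probability $\delta$, write $L=\log(1/\delta)$.
The worst-case error of the Laplace estimator at this confidence level contains a term of order $(L\log L)/n$, so its tails are heavier than exponential.
This rules out a direct use of the moment generating function, and led Mourtada~\cite{Mou26} to estimate moments of all orders instead.
We ask whether an elementary Chernoff argument can nevertheless give the optimal bounds.

\subsection{Existing guarantees and their proofs}

Following a series of partial results~\cite{BGPV21,HJW23,CSS23,HZC23}, the optimal upper bounds were obtained in~\cite[Theorems~1 and~3]{Mou26}.
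For $n\geq12$, $d\geq2$, $\delta\in(e^{-n/6},e^{-2})$ and any $P$, each of the inequalities
\begin{align}
\kl(P,\wh P^{1})&<110000\,\frac{d+L\log L}{n}\,,\label{eq:old1}\\
\kl(P,\wh P^{\lambda_\delta})&<110000\,\frac{d+L\log d}{n}\,,\qquad\text{where }\lambda_\delta=\max\{1,L/d\}\,,\label{eq:old2}
\end{align}
holds with probability at least $1-4\delta$.
These are the results whose proof we simplify.

The original argument splits the error into a squared Hellinger distance, a bias, and a residual due to underestimated classes.
The first part is handled by adapting an inequality of Agrawal~\cite{Agr22}.
The residual is Poissonized and then stochastically dominated by a sum of i.i.d.\ heavy-tailed variables.
The moments of these variables are estimated and inserted into Lata{\l}a's inequality~\cite{Lat97}, and the resulting supremum is evaluated separately for the two values of $\lambda$.

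We know of no other proof of~\eqref{eq:old1} or~\eqref{eq:old2}.
The independent analysis of van der Hoeven, Olkhovskaya and van Erven~\cite{HOE26} concerns other estimators and loses a factor $\log\log d$.
The rate in~\eqref{eq:old2} has since been extended to general mixtures~\cite{CLMQZ26}, with a different estimator built from local entropy bounds, ratio covers and online-to-batch conversion.

\subsection{Paper outline}

Section~\ref{sec:main} states the main result (Theorem~\ref{thm:main}), which implies~\eqref{eq:old1} and~\eqref{eq:old2}, and recalls the matching lower bounds (Theorem~\ref{thm:lower}).
Section~\ref{sec:sparse} states bounds for the missing mass and for adaptive smoothing (Theorems~\ref{thm:missing} and~\ref{thm:sparse}).
Together, these results imply Theorems~1--6 of~\cite{Mou26}, with better constants.
We do not revisit the sparse lower bounds or the in-expectation bound of that paper.

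The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:proof}, which can be read on its own after the notation below.
Sections~\ref{sec:proof-lower} and~\ref{sec:proof-sparse} prove the remaining theorems.
None of the proofs depends on a cited result.

\subsection{Related work}

\paragraph{Relative entropy and Hellinger distance.}
It is classical that the relative entropy exceeds the squared Hellinger distance by a factor at most logarithmic in the density ratio~\cite{BM98,YB98}, and Lemma~\ref{lem:reduction} is a coordinatewise form of this comparison.
In their analysis of additive smoothing, the authors of~\cite{HOE26} apply it with the largest ratio over all classes, so that the logarithm multiplies $d$ as well as $L$.
We let each class keep its own logarithm, which removes this loss.
The resulting function of the type $y\log(y/\lambda)$ also describes the tail envelope of the residual in~\cite[Section~6.3]{Mou26}.

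\paragraph{Deviations of multinomial counts.}
For a single class, Lemma~\ref{lem:joint} goes back to Okamoto~\cite{Oka58}.
Agrawal~\cite{Agr22} compares the summands of the reverse relative entropy to exponential variables, and decouples them by negative association.
We handle dependence by expanding a product over subsets, in the manner of Panconesi and Srinivasan~\cite{PS97}.
Truncating before a Chernoff bound is a standard device for heavy-tailed sums~\cite{Nag79}.
Our contribution is the observation that these elementary ideas, applied to the individual terms of the Hellinger distance, control the entire error at once.

\subsection{Notation}

Throughout, $n\geq1$, $d\geq2$, $\delta\in(0,1)$ and $L=\log(1/\delta)$. We set
\[
\mu_j=np_j\,,\qquad Y_j=\big(\sqrt{N_j}-\sqrt{\mu_j}\big)^2\,,\qquad D(u,v)=u\log\frac uv-u+v\geq0\,,
\]
with $D(0,v)=v$. For $x\geq0$, let
\[
\ell(x)=1+\log(1+\sqrt x)\,.
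\]
This function is increasing and concave, and satisfies
\begin{equation}\label{eq:ell}
\ell(tx)\leq\ell(x)+\tfrac12\log t\quad(t\geq1)\,,\qquad\qquad 4\ell(x)\leq11\log x\quad(x\geq2)\,.
\end{equation}
The first inequality is clear. The second follows from it, since $4\ell(2)<7.6<11\log2$.

\section{Optimal guarantees for additive smoothing}\label{sec:main}

\subsection{Upper bound for add-$\lambda$ estimators}

The following bound covers all smoothing levels $\lambda\geq1$, and requires no relation between $n$, $d$ and $\delta$.

\begin{theorem}\label{thm:main}
For any distribution $P$ on $[d]$, any $\lambda\geq1$ and any $\delta\in(0,1)$, with probability at least $1-2\delta$,
\[
\kl(P,\wh P^\lambda)\leq\frac{(2\lambda+36)\,d+4L\,\ell(L/\lambda)}{n}\,.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}.
Two choices of $\lambda$ give~\eqref{eq:old1} and~\eqref{eq:old2}.

\begin{corollary}\label{cor:main}
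For any $P$ and any $\delta\in(0,e^{-2}]$, each of the following holds with probability at least $1-2\delta$:
\[
\kl(P,\wh P^1)\leq\frac{38\,d+11\,L\log L}{n}\,,\qquad\qquad
\kl(P,\wh P^{\lambda_\delta})\leq\frac{38\,d+14\,L\log d}{n}\,.
\]
\end{corollary}

\begin{proof}
For $\lambda=1$, apply~\eqref{eq:ell} with $x=L\geq2$.
For $\lambda=\lambda_\delta$, we have $4\ell(L/\lambda)\leq4\ell(d)\leq11\log d$ and $2\lambda d\leq2d+2L\leq2d+3L\log d$.
\end{proof}

The idea behind Theorem~\ref{thm:main} is as follows.
Class $j$ contributes at most $2\lambda+2Y_j\ell(Y_j/\lambda)$ to $n\,\kl(P,\wh P^\lambda)$, and the joint tails of the $Y_j$ are bounded by a product of exponential tails.
With high probability no $Y_j$ exceeds $L+d$, so each factor $\ell(Y_j/\lambda)$ can be capped at $K=\ell((L+d)/\lambda)$.
The Chernoff method then applies with parameter $1/(2K)$, and in the resulting bound $K$ multiplies $L$ but not $d$.

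\subsection{Matching lower bounds}

Both rates in Corollary~\ref{cor:main} are optimal, by~\cite[Theorems~2 and~4]{Mou26}.
For completeness, Section~\ref{sec:proof-lower} proves these lower bounds in the following form.

\begin{theorem}\label{thm:lower}
Let $n\geq d\geq4000$ and $\delta\in(e^{-n},e^{-1})$, and let $\wh P$ be any estimator.
\begin{enumerate}
\item[(i)] For some $P$, one has $\kl(P,\wh P)\geq(d+L\log d)/(615\,n)$ with probability at least $\delta$.
\item[(ii)] Let $\kappa\geq1$. Suppose that $L\geq16\kappa^2$, and that under every $P$ the event $\kl(P,\wh P)\leq\kappa d/n$ has positive probability.
Then for some $P$, one has $\kl(P,\wh P)\geq(d+L\log L)/(615\,n)$ with probability at least $\delta$.
\end{enumerate}
\end{theorem}

\section{Missing mass and adaptation to the effective support size}\label{sec:sparse}

The distribution-dependent bounds of~\cite{Mou26} involve the two parameters
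\[
s_n=\sum_{j=1}^d\min\{1,\mu_j\}\,,\qquad s_t^\circ=\sum_{j=1}^d\min\{e^{1-tp_j},tp_j\}\,.
\]
In place of the second one, our argument produces $\sigma_n=\sum_j\mu_j\min\{1,4e^{-\mu_j/8}\}$.
Since $4xe^{-x/8}\leq\min\{12,24e^{-x/16}\}$ for $x\geq0$, a termwise comparison gives
\begin{equation}\label{eq:sigma}
\sigma_n\leq12\,s_n\qquad\text{and}\qquad\sigma_n\leq112\,s^\circ_{n/112}\,.
\end{equation}

\subsection{Upper bound on the missing mass}

The missing mass is $M_n=\sum_jp_j\ind(N_j=0)$, and the underestimated mass is $U_n=\sum_jp_j\ind(N_j\leq\mu_j/4)$.

\begin{theorem}\label{thm:missing}
For any $P$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
M_n\leq U_n\leq\frac{\sigma_n+8L}{n}\,.
\]
\end{theorem}

By~\eqref{eq:sigma}, this implies~\cite[Theorem~6]{Mou26}, in which the numerator is $336\,s^\circ_{n/112}+2500eL$ and the failure probability is $8\delta$.

\subsection{Upper bounds for adaptive estimators}

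Let $D_n=\sum_j\ind(N_j\geq1)$ be the number of observed classes.
The two data-dependent smoothing levels below were introduced in~\cite{Mou26}.

\begin{theorem}\label{thm:sparse}
Let $\delta\in(0,e^{-2}]$. Take either $\lambda=D_n/d$ and $\Lambda=\max\{\log d,\log L\}$, or $\lambda=\max\{D_n,L\}/d$ and $\Lambda=\log d$.
For any $P$, with probability at least $1-5\delta$,
\[
\kl(P,\wh P^\lambda)\leq\frac{48\,s_n+\sigma_n\log(ed/s_n)+96\,\Lambda L}{n}\,.
\]
\end{theorem}

Again by~\eqref{eq:sigma}, this gives~\cite[Theorem~5]{Mou26}, with $112$ in place of $121000$ and $5\delta$ in place of $14\delta$.

\section{Proof of the high-probability upper bound}\label{sec:proof}

\subsection{Reduction to the Hellinger terms}

The first step is deterministic.

\begin{lemma}\label{lem:reduction}
For any $\lambda>0$, one has $n\,\kl(P,\wh P^\lambda)\leq\sum_jD(\mu_j,N_j+\lambda)$. Moreover, for each $j$,
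\[
D(\mu_j,N_j+\lambda)\leq2\lambda+2Y_j\,\ell\Big(\frac{Y_j}{N_j+\lambda}\Big)\,.
\]
\end{lemma}

\begin{proof}
We have $n\,\kl(P,\wh P^\lambda)=\sum_j\mu_j\log\frac{\mu_j}{N_j+\lambda}+n\log(1+\lambda d/n)$.
The last term is at most $\lambda d=\sum_j(N_j+\lambda-\mu_j)$, which gives the first claim.

For the second, let $a=\sqrt{\mu_j}$ and $b=\sqrt{N_j+\lambda}$. Expanding the integrand shows that
\[
D(a^2,b^2)=2(a-b)^2+2\int_b^a\frac{(a-t)^2}{t}\di t\,.
\]
If $a\leq b$, the integral is nonpositive, and $(a-b)^2=\mu_j+N_j+\lambda-2ab\leq Y_j+\lambda$. This suffices as $\ell\geq1$.
If $a>b$, then $0<a-b\leq\sqrt{Y_j}$, so the integral is at most $Y_j\log(a/b)\leq Y_j\log(1+\sqrt{Y_j}/b)$.
Hence $D(a^2,b^2)\leq2Y_j\ell(Y_j/b^2)$.
\end{proof}

\subsection{Joint tails of the Hellinger terms}

The next lemma is all that we need to know about the law of the counts.

\begin{lemma}\label{lem:joint}
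For any $S\subset[d]$ and any nonnegative numbers $(y_j)_{j\in S}$,
\[
\P\big(Y_j\geq y_j\text{ for all }j\in S\big)\leq\prod_{j\in S}2e^{-y_j}\,.
\]
\end{lemma}

\begin{proof}
Indices with $y_j=0$ may be removed from $S$.
We may then assume that $a_j=\sqrt{\mu_j}>0$ for all $j\in S$, as the probability is zero otherwise.

The event is a union of at most $2^{|S|}$ events of the following form.
For each $j\in S$, choose $b_j=a_j\pm\sqrt{y_j}$ with $b_j\geq0$, and require that $N_j\geq b_j^2$ if $b_j>a_j$, or that $N_j\leq b_j^2$ if $b_j<a_j$.
On such an event, the inequality $\log x\geq1-1/x$ gives (with $0^0=1$)
\[
(b_j/a_j)^{N_j}\geq(b_j/a_j)^{b_j^2}\geq e^{b_j(b_j-a_j)}\qquad\text{for all }j\in S\,.
\]
Since the draws $X_i$ are independent,
\[
\E\prod_{j\in S}(b_j/a_j)^{N_j}=\Big(1+\sum_{j\in S}p_j(b_j/a_j-1)\Big)^n\leq\prod_{j\in S}e^{a_j(b_j-a_j)}\,.
\]
By Markov's inequality, each such event has probability at most $\prod_{j\in S}e^{-(b_j-a_j)^2}=\prod_{j\in S}e^{-y_j}$.
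\end{proof}

We deduce a Chernoff bound, whose first term does not involve the slope $K$.

\begin{lemma}\label{lem:sum}
Let $K>0$, and let $f_1,\dots,f_d:\R_+\to\R_+$ be nondecreasing with $f_j(y)\leq Ky$ for all $y$.
With probability at least $1-\delta$,
\[
\sum_{j=1}^df_j(Y_j)\leq\sum_{j=1}^dI_j+2KL\,,\qquad\text{where}\quad I_j=2\int_0^\infty f_j(y)e^{-y/2}\di y\,.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(2K)$ and $g_j=e^{\theta f_j}-1$. For every $S\subset[d]$,
\[
\E\prod_{j\in S}g_j(Y_j)\leq\prod_{j\in S}2\int_0^\infty g_j(y)e^{-y}\di y\leq\prod_{j\in S}\theta I_j\,.
\]
Indeed, Lemma~\ref{lem:joint} gives the first inequality for indicators of half-lines.
It extends to the nondecreasing functions $g_j$ by writing $g_j(y)=\int_0^\infty\ind(g_j(y)>u)\di u$ and using Fubini's theorem.
The second inequality holds because $g_j(y)\leq\theta f_j(y)e^{\theta f_j(y)}\leq\theta f_j(y)e^{y/2}$.
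Summing over $S$ yields
\[
\E\,e^{\theta\sum_jf_j(Y_j)}=\E\prod_{j=1}^d\big(1+g_j(Y_j)\big)\leq\prod_{j=1}^d(1+\theta I_j)\leq e^{\theta\sum_jI_j}\,,
\]
and we conclude by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\lambda\geq1$ and a set $J\subset[d]$ of size $m$. We claim that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:key}
\sum_{j\in J}Y_j\,\ell(Y_j/\lambda)\leq18\,m+2L\,\ell(L/\lambda)\,.
\end{equation}
The case $J=[d]$ proves the theorem, because $n\,\kl(P,\wh P^\lambda)\leq2\lambda d+2\sum_jY_j\ell(Y_j/\lambda)$ by Lemma~\ref{lem:reduction}.

Let $K=\ell((L+m)/\lambda)$. Set $f_j(y)=y\min\{\ell(y/\lambda),K\}$ for $j\in J$, and $f_j=0$ otherwise.
By Lemma~\ref{lem:joint} for singletons, the probability that $Y_j>L+m$ for some $j\in J$ is at most $2me^{-m}\delta\leq\delta$.
Outside this event, the left-hand side of~\eqref{eq:key} equals $\sum_jf_j(Y_j)$.

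It remains to evaluate the bound of Lemma~\ref{lem:sum}.
The probability density $ye^{-y/2}/4$ on $\R_+$ has mean $4$, so Jensen's inequality gives, for $j\in J$,
\[
I_j\leq2\int_0^\infty y\,\ell(y)e^{-y/2}\di y\leq8\,\ell(4)=8(1+\log3)\leq17\,.
\]
By~\eqref{eq:ell}, we also have $2KL\leq2L\ell(L/\lambda)+L\log(1+m/L)\leq2L\ell(L/\lambda)+m$.
This proves~\eqref{eq:key}. \qed

\begin{remark}[Leading constant]
Let $\varepsilon\in(0,1)$. Taking $\theta=(1-\varepsilon)/K$ in the proof of Lemma~\ref{lem:sum} replaces $e^{-y/2}$ by $e^{-\varepsilon y}$ and $2KL$ by $KL/(1-\varepsilon)$.
Since $2\ell(L)\leq\log L+4$ for $L\geq1$, the same argument then gives
\[
n\,\kl(P,\wh P^1)\leq C_\varepsilon(d+L)+\frac{L\log L}{1-\varepsilon}
\]
with probability at least $1-2\delta$, where $C_\varepsilon$ depends only on $\varepsilon$.
The coefficient of $L\log L$ cannot be taken below $1$.
Indeed, for $P=(\delta^{1/n},1-\delta^{1/n})$ we have $N_2=0$ with probability $\delta$.
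On this event $n\,\kl(P,\wh P^1)\geq D(\mu_2,n\wh p_2)\geq\mu_2\log(\mu_2/e)$, and $\mu_2\to L$ as $n\to\infty$.
\end{remark}

\section{Proof of the lower bounds}\label{sec:proof-lower}

We prove Theorem~\ref{thm:lower} using the identity $n\,\kl(P,\wh P)=\sum_jD(\mu_j,n\wh p_j)$, whose terms are nonnegative.
Let $T=L\log d$ in case (i) and $T=L\log L$ in case (ii).
Since $\max\{d/600,T/15\}\geq(d+T)/615$, it is enough to treat the two terms separately.

\paragraph{Dimension term.}
We use a hypercube argument in the style of Assouad~\cite{Ass83}.
Form $m=\lfloor(d-1)/2\rfloor\geq d/4$ disjoint pairs in $\{2,\dots,d\}$, and let $a=1/10$.
Independently in each pair, select one member uniformly at random and give it mass $a/n$.
Put all remaining mass on class $1$.

Call a pair \emph{wrong} if $\wh P$ gives the selected member no more mass than the other one.
A wrong pair contributes at least $\inf_{v>0}\{D(a,v)+v\}=a\log2$ to $n\,\kl(P,\wh P)$.
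A given pair is absent from the sample with probability $(1-a/n)^n\geq0.9$, and conditionally on such a sample its selected member is still uniform.
So the number $W$ of wrong pairs satisfies $\E W\geq0.45\,m$.
As $W\leq m$, it follows that $\P(W\geq m/10)\geq0.35/0.9>e^{-1}>\delta$.
Hence, for some fixed selection, $n\,\kl(P,\wh P)\geq m\log(2)/100\geq d/600$ with probability at least $\delta$.

\paragraph{Deviation term.}
Here we follow the construction of~\cite{Mou26}, found independently in~\cite{HOE26}.
Let $(q_1,\dots,q_d)$ be the value of $\wh P$ on the sample $(1,\dots,1)$, and let $b=n(1-q_1)$.
When $P$ is the point mass at $1$, we have $n\,\kl(P,\wh P)=n\log(1/q_1)\geq b$ almost surely.

Next, choose $j\geq2$ with $nq_j\leq b/(d-1)$. Let $P$ put mass $e^{-L/n}$ on class $1$ and the rest on class $j$, so that $\mu_j\geq L/2$ since $L\leq n$.
With probability $\delta$ the sample is $(1,\dots,1)$, and then
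\begin{equation}\label{eq:lower}
n\,\kl(P,\wh P)\geq D(\mu_j,nq_j)\geq\mu_j\log\frac{L(d-1)}{2eb}\,.
\end{equation}

In case (i), the point mass suffices if $b\geq L\log d$.
Otherwise, the right-hand side of~\eqref{eq:lower} is at least $\frac L4\log d$, because $(d-1)/(2e\log d)\geq\sqrt d$ for $d\geq4000$.

In case (ii), the assumption applied to the point mass gives $b\leq\kappa d\leq\sqrt L\,(d-1)/2$.
The right-hand side of~\eqref{eq:lower} is then at least $\frac L4(\log L-2)\geq\frac1{15}L\log L$, as $L\geq16$. \qed

\section{Proofs of Theorems~\ref{thm:missing} and~\ref{thm:sparse}}\label{sec:proof-sparse}

\subsection{Proof of Theorem~\ref{thm:missing}}

When $4e^{-\mu_j/8}\geq1$, bound the contribution of class $j$ to $nU_n$ by $\mu_j$ and set $f_j=0$.
For every other class, set $f_j(y)=\mu_j\ind(y\geq\mu_j/4)$, so that $I_j=4\mu_je^{-\mu_j/8}$.
Such a class contributes at most $f_j(Y_j)$, because $N_j\leq\mu_j/4$ implies $Y_j\geq\mu_j/4$.
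Lemma~\ref{lem:sum} with $K=4$ now gives $nU_n\leq\sigma_n+8L$ with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $J=\{j:\mu_j\geq1\}$, $m=|J|$ and $B=\sum_{j\notin J}N_j$, so that $B$ is binomial with mean $s_n-m$.
Since $D_n\leq d$, the number $\bar\lambda=\max\{1,\lambda\}$ is not random: it equals $1$ for the first estimator and $\lambda_\delta$ for the second.

\paragraph{Risk decomposition.}
Suppose first that $N_j+\lambda\geq1$, so that $N_j+\lambda\geq\bar\lambda$.
Then $D(\mu_j,N_j+\lambda)\leq2\lambda+2Y_j\ell(Y_j/\bar\lambda)$ by Lemma~\ref{lem:reduction}.
For $j\notin J$, we use instead that $D(\mu_j,N_j+\lambda)\leq N_j+\lambda$, as $\mu_j<1$.

Suppose now that $N_j+\lambda<1$. Then $N_j=0$, $Y_j=\mu_j$ and $\bar\lambda=1$, and since $\lambda\geq D_n/d$,
\[
D(\mu_j,\lambda)\leq\lambda+\mu_j\log\mu_j+\mu_j\log(d/D_n)\,.
\]
The middle term is at most $2Y_j\ell(Y_j)$, and is nonpositive for $j\notin J$.
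Summing over all classes and using the first claim of Lemma~\ref{lem:reduction}, we get
\begin{equation}\label{eq:sparse}
n\,\kl(P,\wh P^\lambda)\leq2\lambda d+2\sum_{j\in J}Y_j\ell(Y_j/\bar\lambda)+B+nM_n\log(d/D_n)\,.
\end{equation}

\paragraph{Control of $B$ and $D_n$.}
We have $\E e^B\leq e^{(e-1)(s_n-m)}$.
For $D_n$, let $c=1-e^{-1}$ and write $e^{-D_n}=\prod_j\{1-c+c\,\ind(N_j=0)\}$.
Expand this product, and use that all classes of a set $S$ are missing with probability at most $\prod_{j\in S}e^{-\mu_j}$.
Since $1-e^{-x}\geq c\min\{1,x\}$, this gives
\[
\E e^{-D_n}\leq\prod_{j=1}^d\big\{1-c(1-e^{-\mu_j})\big\}\leq e^{-c^2s_n}\leq e^{-s_n/3}\,.
\]
By Markov's inequality, with probability at least $1-2\delta$,
\begin{equation}\label{eq:counts}
B\leq2(s_n-m)+L\qquad\text{and}\qquad D_n\geq s_n/3-L\,.
\end{equation}

\paragraph{Conclusion.}
With probability at least $1-5\delta$, we have simultaneously~\eqref{eq:counts}, the bound~\eqref{eq:key} for $J$ and $\bar\lambda$, and the bound of Theorem~\ref{thm:missing}.
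On this event, $\lambda d\leq\max\{m+B,L\}\leq m+2(s_n-m)+L$.
The first three terms of~\eqref{eq:sparse} therefore add up to at most
\[
38\,s_n+3L+4L\ell(L/\bar\lambda)\leq38\,s_n+16\,\Lambda L\,,
\]
where we used~\eqref{eq:ell} and $\Lambda\geq\log2$.

As $D_n\geq1$, the last term of~\eqref{eq:sparse} is at most $8L\log d+\sigma_n\log(d/D_n)$.
Recall from~\eqref{eq:sigma} that $\sigma_n\leq12s_n$.
If $s_n\geq6L$, then $D_n\geq s_n/6$, so $\sigma_n\log(d/D_n)\leq\sigma_n\log(ed/s_n)+10s_n$.
If $s_n<6L$, then $\sigma_n\log(d/D_n)\leq72L\log d$.
Adding these bounds proves the theorem. \qed

\end{document}
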